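\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PN}{\mathbb P^N}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\CC}{\mathcal C}
\newcommand{\FF}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title[Sharp Bernstein inequalities for kinetic mean-field systems]{Sharp and time-uniform Bernstein inequalities for kinetic mean-field systems and the FitzHugh-Nagumo model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $N$ particles in $\R^d\times\R^d$ whose first component is driven by a mean-field interaction and a Brownian noise. Fonte Sanchez and Hoffmann proved a Bernstein inequality for their empirical measure, with constants that deteriorate exponentially in the time horizon. In a first part, under the same assumptions, we obtain the optimal constants: prefactor one, the exact variance of the central limit theorem, and the classical coefficient $1/3$. At probability levels $e^{-u}$ with $1\le u=o(N)$, the relative error vanishes uniformly over all bounded test functions. The result follows from a mean-field version of Csisz\'ar's inequality. In a second part, for weakly coupled FitzHugh-Nagumo networks, we prove a Bernstein inequality that does not depend on the horizon. As a consequence, the Goldenshluger-Lepski density estimator can be calibrated exactly as for independent data.
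\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Setting}

Let $Z^i=(X^i,Y^i)$, $1\le i\le N$, be processes on $[0,T]$ with values in $\R^d\times\R^d$ that solve
\begin{equation}\label{eq:system}
\left\{\begin{array}{l}
dX^i_t=\frac1N\sum_{j=1}^N\tilde b_1(t,Z^i_t,Z^j_t)\,dt+\sigma\,dB^i_t,\\[2mm]
dY^i_t=b_2(t,Z^i_t)\,dt,\\[2mm]
\mathcal L(Z^1_0,\dots,Z^N_0)=\mu_0^{\otimes N},
\end{array}\right.
\end{equation}
with $\sigma>0$ and independent Brownian motions $B^i$. We call $\PN$ the law of the system. The guiding example is a network of FitzHugh-Nagumo neurons, for which $d=1$ and
\begin{equation}\label{eq:fhn}
\tilde b_1(t,z,z')=x-\tfrac13x^3-y+I-\lambda(x-x'),\qquad b_2(t,z)=\bar a+\bar cx-\bar by .
\end{equation}
Here and below $z=(x,y)$ and $z'=(x',y')$.

As $N\to\infty$, the empirical measure $\mu^N_t=N^{-1}\sum_i\delta_{Z^i_t}$ approaches the solution $\mu_t$ of a Vlasov-Fokker-Planck equation. Given a probability $\rho$ on $[0,T]$, put $\nu(dt,dz)=\mu_t(dz)\rho(dt)$ and
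$$\mathcal E^N(\phi)=\int\!\!\int\phi(t,z)(\mu^N_t-\mu_t)(dz)\rho(dt).$$
Fonte Sanchez and Hoffmann \cite[Theorem 4]{FH}, extending the elliptic result of Della Maestra and Hoffmann \cite{DH}, showed that
\begin{equation}\label{eq:FH}
\PN\big(\mathcal E^N(\phi)\ge\gamma\big)\le c_1\exp\Big(-c_2\frac{N\gamma^2}{|\phi|^2_{L^2(\nu)}+|\phi|_\infty\gamma}\Big),\qquad\gamma\ge0 .
\end{equation}
No smoothness of $\phi$ is needed, which makes \eqref{eq:FH} suitable for kernel estimation. The proof changes measure on $n_T$ successive short intervals, where $n_T$ is at least proportional to $T$ and depends on the coefficients. It gives $c_2=\frac124^{-n_T}$ and $\log c_1$ of order $n_T^2$, whereas independent particles have $c_2=\frac12$ and $c_1=1$. This loss has a statistical cost, because the penalty of the adaptive estimator in \cite{FH} is proportional to the unknown constant $1/c_2$.

\subsection{Main results}

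We pursue three goals. Throughout the paper, for $N\ge1$ and $u\ge0$, we write
$$\eps=\sqrt{(1+u)/N}.$$

\noindent{\bf 1)} Find the optimal form of \eqref{eq:FH}. Let $\mu^N$ be the empirical measure of the paths and $P$ its limit. Under the assumptions of \cite{FH}, Theorem \ref{thm:sharp} shows that for every path functional $\Phi$ with $|\Phi-\int\Phi\,dP|\le M$ and every $1\le u\le N-1$,
\begin{equation}\label{eq:intro}
\PN\Big(\int\Phi\,d(\mu^N-P)>\big(1+C\eps\log\tfrac e\eps\big)\Big(\vs(\Phi)\sqrt{\frac{2u}N}+\frac{Mu}{3N}\Big)\Big)\le e^{-u}.
\end{equation}
Here $\vs(\Phi)^2$ is the variance in the central limit theorem, and $C$ does not depend on $\Phi$, $u$ or $N$. The interaction need not be small.\\

\noindent{\bf 2)} Remove the horizon. For a class of weakly coupled models containing \eqref{eq:fhn}, Theorem \ref{thm:uniform} gives \eqref{eq:FH} with $c_1,c_2$ independent of $T$. For localised test functions it recovers, asymptotically, the constants of the independent case.\\

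\noindent{\bf 3)} Deduce an oracle inequality for the estimation of $\mu_t$ in which the penalty no longer involves $c_2$ (Theorem \ref{thm:oracle}).\\

Concerning {\bf 1)}, the variance $\vs(\Phi)^2$ goes back to Sznitman \cite{Sz} and Shiga and Tanaka \cite{ST}. Besides \cite{DH,FH}, the closest result we know is that of Del Moral and Rio \cite{DR}. They prove Bennett and Bernstein inequalities with a remainder of order $(1+u)/N$ for mean-field models in discrete time, uniformly in time under stability conditions. Their variance parameter is a supremum over all test functions of unit oscillation, so it does not become small for localised test functions.

Our route is to condition the system on the deviation event, as in the classical arguments of Csisz\'ar \cite{Cs} and Marton \cite{Ma}. Theorem \ref{thm:csiszar} bounds the Dawson-G\"artner rate function \cite{DG,Fi} at the law of one conditioned particle. Without conditioning, it is an entropy bound of order $N^{-2}$, of the type discovered by Lacker \cite{La}. We borrow from \cite{La} the projection of the drift on the past of one particle. We combine it with a global entropy estimate in the manner of Jabin and Wang \cite{JW}, and with a chain rule argument known from finite de Finetti theorems, see \cite{GK}.

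Concerning {\bf 2)}, time-uniform concentration for interacting diffusions is known for Lipschitz or smooth test functions, see Liu, Wu and Zhang \cite{LWZ} and Bernou and Duerinckx \cite{BD}. Colombani and Le Bris \cite{CLB} proved time-uniform propagation of chaos for weakly coupled FitzHugh-Nagumo networks. Our preliminary Lemma \ref{lem:stab} uses the same reflection coupling method, which comes from \cite{EGZ,DEGZ}. The new step is the passage to merely measurable test functions, with a variance term and no logarithmic loss.

\section{Main results}

\subsection{Model and assumptions}

Let $\CC$ be the space of continuous paths from $[0,T]$ to $\R^{2d}$, with canonical process $Z=(X,Y)$ and filtration $(\FF_t)$. For a probability $Q$ on $\CC$, we write $Q_t$ for the law of $Z_t$. Integrals are written $Q[f]$, and $\HH(\cdot|\cdot)$ is the relative entropy. We set $\mu^N=N^{-1}\sum_i\delta_{Z^i}$ and $b_1(t,z,\pi)=\int\tilde b_1(t,z,z')\pi(dz')$.

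\begin{assumption}\label{ass:init}
For some $\kappa_0>0$, we have $\int e^{\kappa_0|z|^2}\mu_0(dz)<\infty$.
\end{assumption}

\begin{assumption}\label{ass:b}
The function $\tilde b_1$ is Borel and locally bounded. For some $k_1,k_2,k_3>0$:
\begin{enumerate}
\item[(i)] $z'\mapsto\tilde b_1(t,z,z')$ is $k_1$-Lipschitz for all $t,z$;
\item[(ii)] $b_2$ is $k_2$-Lipschitz;
\item[(iii)] $x^\top\tilde b_1(t,z,z')\le k_3(1+|z|^2+|z'|^2)$ and $y^\top b_2(t,z)\le k_3(1+|z|^2)$.
\end{enumerate}
\end{assumption}

These are the assumptions of \cite{FH}, where the Gaussian moment condition is displayed for $x$ and used for $(x,y)$.

For a probability $Q$ on $\CC$ with $\sup_tQ[|Z_t|]<\infty$, let $P^Q$ be the law of the solution to
\begin{equation}\label{eq:frozen}
dX_t=b_1(t,Z_t,Q_t)\,dt+\sigma\,dB_t,\qquad dY_t=b_2(t,Z_t)\,dt,\qquad\mathcal L(Z_0)=\mu_0 .
\end{equation}
The component $Y$ is a non-anticipative function of $(Y_0,X)$, and (iii) prevents explosion. Girsanov's theorem, applied up to exit times of balls, therefore shows that \eqref{eq:system} and \eqref{eq:frozen} are well posed in law. It also shows that their laws are equivalent to those obtained with $\tilde b_1=0$.

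The McKean-Vlasov law is the fixed point $P=P^P$, see \cite[Theorem 3]{FH}, and $\mu_t=P_t$. We denote by $W$ the Brownian motion that drives $Z$ under $P$, and by $\|\cdot\|_q$ the norm of $L^q(P)$. The letter $C$ stands for constants that depend only on $d,\sigma,T,\mu_0$ and the coefficients, and that may change from line to line.

Introduce the centred interaction
$$D_t(z,z')=\sigma^{-1}\big(\tilde b_1(t,z,z')-b_1(t,z,\mu_t)\big),\qquad D_t(z,\pi)=\int D_t(z,z')\pi(dz'),$$
and the operator on $L^2(P)$ that linearises the map $Q\mapsto P^Q$:
$$\KK f=\int_0^T\xi^f_t(Z_t)^\top dW_t,\qquad \xi^f_t(z)=P\big[D_t(z,Z_t)f\big].$$
By Lemma \ref{lem:K} below, $\mathrm{Id}-\KK$ is invertible. We define
$$\vs(\Phi)=\big\|(\mathrm{Id}-\KK^*)^{-1}(\Phi-P[\Phi])\big\|_2 .$$
The same lemma gives
\begin{equation}\label{eq:varcomp}
\vs(\Phi)\le C\Var_P(\Phi)^{1/2},\qquad\big|\vs(\Phi)-\Var_P(\Phi)^{1/2}\big|\le C\|\Phi\|_{3/2}.
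\end{equation}
In particular, $\vs(\Phi)^2$ is close to the ordinary variance when $\Phi$ is supported on a set of small probability.

The next assumption is used only for long horizons.

\begin{assumption}\label{ass:long}
We have $\tilde b_1(t,z,z')=F(z)+H(z,z')$ and $b_2(t,z)=\bar a+\bar cx-\bar by$, with $\bar a\in\R^d$ and $\bar b,\bar c>0$. The function $H$ is $\lambda$-Lipschitz in each of its two variables. The function $F$ is $C^1$, its gradient has polynomial growth, and for some $\ell_1,\ell_2>0$,
$$(x-x')^\top\big(F(z)-F(z')\big)\le|x-x'|\big(\ell_1|x-x'|-\ell_2|x-x'|^3+\ell_1|y-y'|\big).$$
Finally $\lambda\le\lambda_0$, where $\lambda_0=\lambda_0(\ell_1,\ell_2,\bar b,\bar c,\sigma)>0$ is given in \eqref{eq:lambda0}.
\end{assumption}

Assumption \ref{ass:long} implies Assumption \ref{ass:b} for every $T$. The model \eqref{eq:fhn} with $\bar b,\bar c>0$ and $0\le\lambda\le\lambda_0$ satisfies it with $\ell_1=1$ and $\ell_2=1/12$.

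\subsection{Probabilistic results}

\subsubsection*{An entropy inequality for the conditioned system}

The large deviation rate function of $\mu^N$ has the form $J(Q)=\HH(Q|P^Q)$, see \cite{Fi}. We bound it for every finite $N$.

\begin{thm}\label{thm:csiszar}
Work under Assumptions \ref{ass:init} and \ref{ass:b}. Let $A\subset\CC^N$ be an event that is invariant under permutations of the particles, with $\PN(A)\ge e^{-u}$. Then the law $Q$ of $Z^1$ under $\PN(\cdot|A)$ satisfies
$$\sqrt{J(Q)}\le\sqrt{\frac uN}+C\,\frac{1+u}N .$$
\end{thm}

For independent particles, the inequality with $C=0$ is Csisz\'ar's \cite{Cs}.

\subsubsection*{A Bernstein inequality with optimal constants}

\begin{thm}\label{thm:sharp}
Work under Assumptions \ref{ass:init} and \ref{ass:b}. Let $\Phi\in L^2(P)$, let $\vs>0$ satisfy $\vs\ge\vs(\Phi)$, and let $N\ge1$ and $u\ge0$.
\begin{enumerate}
\item[(i)] If $|\Phi-P[\Phi]|\le M$, then
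$$\PN\Big((\mu^N-P)[\Phi]>\vs\sqrt{\frac{2u}N}+\frac{Mu}{3N}+C\eps^2\Big(\vs\log\big(e+\tfrac M\vs\big)+M\eps\Big)\Big)\le e^{-u}.$$
\item[(ii)] If $\|\Phi-P[\Phi]\|_q\le M'q$ for all $q\ge1$, then
$$\PN\Big((\mu^N-P)[\Phi]>\vs\sqrt{\frac{2u}N}+C\eps^2(\vs+M')\log\big(e+\tfrac{M'}\vs\big)\Big)\le e^{-u}.$$
\end{enumerate}
\end{thm}

For $\eps\le1$ we have $\vs\log(e+M/\vs)\le\vs\log(e/\eps)+M\eps$, so (i) implies \eqref{eq:intro}. Moreover, for $\vs=\vs(\Phi)$, the threshold in (i) can be replaced by $\sqrt2\,\vs\eps+CM\eps^2$, the case $\eps>1$ being trivial. Solving for $u$ gives
\begin{equation}\label{eq:gammaform}
\PN\big((\mu^N-P)[\Phi]\ge\gamma\big)\le\exp\Big(1-\frac{N\gamma^2}{2\vs(\Phi)^2+CM\gamma}\Big),\qquad\gamma>0 .
\end{equation}
The choice $\Phi=\int\phi(t,Z_t)\rho(dt)$ and \eqref{eq:varcomp} then recover \eqref{eq:FH}.

In the same way, (ii) with $\vs=CM'$ recovers the second inequality of \cite[Theorem 4]{FH}, for $|\phi(t,z)|\le C_\phi|z|^k$ with $k\le2$. That inequality is stated in \cite{FH} for all $k$. It cannot hold for $k>2$, since $|B_T|^k$ then has no exponential moment.

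\begin{prop}\label{prop:clt}
Work under Assumptions \ref{ass:init} and \ref{ass:b}. For every $\Phi\in L^2(P)$, the law of $\sqrt N(\mu^N-P)[\Phi]$ under $\PN$ converges to $\mathcal N(0,\vs(\Phi)^2)$.
\end{prop}

This is classical for bounded coefficients \cite{Sz,ST}, and we include a short proof in our setting. It shows that, in every model and for every bounded $\Phi$, the term $2\vs(\Phi)^2$ in \eqref{eq:gammaform} cannot be decreased, whatever the other constants.

The coefficient $1/3$ is optimal already without interaction. Indeed, let $\Phi$ be the indicator of a set of probability $v/N$. As $N\to\infty$, (i) becomes the bound $\mathrm{Prob}(\Pi-v>\sqrt{2vu}+u/3)\le e^{-u}$ for a Poisson variable $\Pi$ of mean $v$. The inverse of the Poisson rate function is $\sqrt{2y}+y/3+O(y^{3/2})$, so Cram\'er's theorem rules out a smaller coefficient.

\subsubsection*{A Bernstein inequality that is uniform in time}

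\begin{thm}\label{thm:uniform}
Work under Assumptions \ref{ass:init} and \ref{ass:long}. There is a constant $C$, independent of $T$, with the following property. Let $N\ge1$ and $u\ge0$, let $\rho$ be a probability on $[0,T]$, and let $\phi$ be bounded and Borel. Put
$$v=\int\Var_{\mu_t}\big(\phi(t,\cdot)\big)\rho(dt),\qquad M=\sup_{t,z}\big|\phi(t,z)-\mu_t[\phi(t,\cdot)]\big|,\qquad j=\frac uN+C\eps^{7/3}.$$
Then
\begin{equation}\label{eq:uniform}
\PN\Big(\mathcal E^N(\phi)>\sqrt{2vj}+\tfrac13Mj+C\eps|\phi|_{L^{3/2}(\nu)}\Big)\le e^{-u}.
\end{equation}
In particular, \eqref{eq:FH} holds with $c_1=e$ and a constant $c_2>0$ that does not depend on $T$.
\end{thm}

The $L^{3/2}$ term is negligible for localised $\phi$. For other test functions, Theorem \ref{thm:uniform} does not identify the exact variance. We make no claim on long horizons when $\lambda>\lambda_0$.

\subsection{Statistical results}

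Fix $t_0\in(0,T]$ and $z_0\in\R^{2d}$. Let $K$ be a bounded kernel of integral one, supported in the unit ball of $\R^{2d}$, and let $K_h=h^{-2d}K(\cdot/h)$. Let $\mathcal G^N$ be a set of at most $N$ bandwidths in $[(N^{-1}\log^2N)^{1/(2d)},1/\log N]$. Following \cite{DH,FH}, define, for $h,h'\in\mathcal G^N$,
\begin{gather*}
\widehat\mu_h=\mu^N_{t_0}[K_h(z_0-\cdot)],\qquad\mathsf V_h=\varpi|K|_{L^2}^2\frac{\log N}{Nh^{2d}},\\
\mathsf A_h=\max_{h'\le h}\big\{(\widehat\mu_h-\widehat\mu_{h'})^2-\mathsf V_h-\mathsf V_{h'}\big\}_+ .
\end{gather*}
The Goldenshluger-Lepski estimator is $\widehat\mu_{\mathrm{GL}}=\widehat\mu_{\widehat h}$, where $\widehat h$ minimises $\mathsf A_h+\mathsf V_h$.

\begin{thm}[Oracle estimate]\label{thm:oracle}
Work under Assumptions \ref{ass:init} and \ref{ass:b}. Suppose that $\mu_{t_0}$ has a density bounded by $C_\mu$ on the unit ball around $z_0$, and put $\mathcal B_h=\max_{h'\le h}|K_{h'}*\mu_{t_0}(z_0)-\mu_{t_0}(z_0)|$. If $\varpi>16\,C_\mu$, then for $N\ge N_0$,
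$$\E_{\PN}\big[(\widehat\mu_{\mathrm{GL}}-\mu_{t_0}(z_0))^2\big]\le\min_{h\in\mathcal G^N}\big(36\,\mathcal B_h^2+5\,\mathsf V_h\big)+\frac{C'}N .$$
The constants $C'$ and $N_0$ depend on the model, $K$, $C_\mu$ and $\varpi$. Under Assumption \ref{ass:long} they do not depend on $t_0$ or $T$.
\end{thm}

The corresponding condition in \cite[Theorem 5]{FH} is $\varpi\ge16c_2^{-1}C_\mu=32\cdot4^{n_T}C_\mu$.

\section{Proofs}

\subsection{Preparation for the proofs}

\subsubsection*{Entropy and sub-Gaussian variables}

Let $Q,R$ be probabilities on the same space. We use the variational inequality
\begin{equation}\label{eq:DV}
Q[f]\le\HH(Q|R)+\log R[e^f].
\end{equation}
Put $\|V\|_{\psi_2(R)}=\sup_{q\ge1}q^{-1/2}\|V\|_{L^q(R)}$. For independent centred variables, we have $\|\sum V_i\|_{\psi_2}^2\le C\sum\|V_i\|_{\psi_2}^2$. The usual exponential bounds \cite[Chapter 2]{Ve} and \eqref{eq:DV} give
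\begin{equation}\label{eq:transport}
\big|Q[V]-R[V]\big|\le C\|V\|_{\psi_2(R)}\sqrt{\HH(Q|R)},\qquad Q[|V|^2]\le C\|V\|_{\psi_2(R)}^2\big(1+\HH(Q|R)\big).
\end{equation}
If $R(A)\ge e^{-u}$, then bounding the $L^q$ norm by the $L^{q+u}$ norm yields
\begin{equation}\label{eq:condpsi}
\|V\|_{\psi_2(R(\cdot|A))}\le e\sqrt{1+u}\,\|V\|_{\psi_2(R)}.
\end{equation}
Finally, suppose that $R[|V|^q]\le\frac{q!}2vc^{q-2}$ for all integers $q\ge2$. Bernstein's lemma \cite[Theorem 2.10]{BLM} states that
\begin{equation}\label{eq:bernlemma}
\log R\big[e^{\theta(V-R[V])}\big]\le\frac{v\theta^2}{2(1-c\theta)},\qquad0<\theta<1/c.
\end{equation}
If $|V|\le M$, one may take $v=R[V^2]$ and $c=M/3$. We combine this with the identity
\begin{equation}\label{eq:opt}
\inf_{0<\theta<1/c}\Big(\frac j\theta+\frac{v\theta}{2(1-c\theta)}\Big)=\sqrt{2vj}+cj .
\end{equation}

\subsubsection*{Changes of drift}

We need three standard facts.

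\smallskip
\noindent(G1) \cite[Theorems 2.1 and 2.3]{Le}. If $\HH(\QQ|\PN)<\infty$, there are adapted processes $\alpha^i$ such that the $\beta^i=B^i-\int_0^\cdot\alpha^i_tdt$ are independent Brownian motions under $\QQ$, and
$$\HH(\QQ_0|\mu_0^{\otimes N})+\tfrac12\sum_i\int_0^T\QQ[|\alpha^i_t|^2]dt\le\HH(\QQ|\PN).$$

\noindent(G2) Let $R$ be the law on $[s,t]$ of a solution to the equations in \eqref{eq:frozen}, or of $N$ independent copies, with any initial law $R_s$. Let $Z'$ solve the same equations on some filtered space, with $dB_r$ replaced by $d\beta_r+a_rdr$. Here $\beta$ is a Brownian motion and $a$ is adapted, with $\E\int_s^t|a_r|^2dr<\infty$. Then
$$\HH(\mathcal L(Z')|R)\le\HH(\mathcal L(Z'_s)|R_s)+\tfrac12\int_s^t\E\big[\big|\E[a_r|Z'_{[s,r]}]\big|^2\big]dr .$$
This is the innovation theorem followed by Girsanov's theorem and localisation, see \cite[Section 4]{La} and \cite{Le}.

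\smallskip
\noindent(G3) Every $\psi\in L^2(P)$ can be written $\psi=P[\psi|\FF_0]+\int_0^T\eta_t^\top dW_t$. This is It\^o's representation theorem when $\tilde b_1=0$, and the property is preserved by an equivalent change of measure \cite[Theorem III.5.24]{JS}.

\subsubsection*{The conditioned system}

Let $W^i=W(Z^i)$ and $\Delta^i_t=D_t(Z^i_t,\mu^N_t)$, so that $dW^i_t=dB^i_t+\Delta^i_tdt$. Let $A$ be an event with $\PN(A)\ge e^{-u}$ and let $\QQ=\PN(\cdot|A)$. Then $\HH(\QQ|\PN)\le u$, and (G1) gives
\begin{equation}\label{eq:Wi}
dW^i_t=d\beta^i_t+(\alpha^i_t+\Delta^i_t)\,dt\qquad\text{under }\QQ.
\end{equation}
If $A$ is invariant under permutations, then $\QQ$ is exchangeable, and we denote by $Q$ the law of $Z^1$ under $\QQ$. We have $Q\ll P$ and $Q[\Phi]=\QQ[\mu^N[\Phi]]$. By symmetry and the superadditivity of entropy,
\begin{equation}\label{eq:cost}
\HH(Q_0|\mu_0)+\tfrac12\int_0^T\QQ[|\alpha^1_t|^2]dt\le\frac uN .
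\end{equation}

\subsubsection*{First estimates}

By Assumption \ref{ass:b}, the drift $b$ of $Z$ under $P$ satisfies $z^\top b\le C(1+|z|^2)$. By It\^o's formula, $\exp(\kappa_0e^{-Ct}(1+|Z_t|^2))$ is then a supermartingale for $C$ large enough. Hence
\begin{equation}\label{eq:basic}
\|Z_t\|_{\psi_2(P)}\le C,\qquad|D_t(z,z')|\le C(1+|z'|),\qquad D_t(z,\mu_t)=0 .
\end{equation}
Let $\mu^{(m)}_t$ be the empirical measure of $m$ given particles. Then, uniformly in $t$ and $z$,
\begin{equation}\label{eq:iid}
\|D_t(z,\mu^{(m)}_t)\|_{\psi_2(P^{\otimes N})}\le Cm^{-1/2},\qquad\|\Delta^i_t\|_{\psi_2(P^{\otimes N})}\le CN^{-1/2}.
\end{equation}
For the second bound, treat the term $N^{-1}D_t(Z^i_t,Z^i_t)$ separately and condition on $Z^i$ in the others.

\begin{lemma}\label{lem:rough}
If $\PN(A)\ge e^{-u}$ and $\QQ=\PN(\cdot|A)$, then $\HH(\QQ|P^{\otimes N})\le C(1+u)$. Moreover, $\|V\|_{\psi_2(\PN)}\le C\|V\|_{\psi_2(P^{\otimes N})}$ for every random vector $V$ on $\CC^N$.
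\end{lemma}

\begin{proof}
Let $h_t$ be the entropy of $\QQ$ relative to $P^{\otimes N}$ on the time interval $[0,t]$. By \eqref{eq:Wi}, (G1) and (G2),
$$h_t\le2u+\sum_i\int_0^t\QQ[|\Delta^i_s|^2]ds .$$
The right-hand side is finite, because $\QQ\le e^u\PN$ and Assumption \ref{ass:b}-(iii) bounds the second moments under $\PN$. By \eqref{eq:transport} and \eqref{eq:iid}, we have $\QQ[|\Delta^i_s|^2]\le C(1+h_s)/N$. Gronwall's lemma gives the first claim.

Now let $\|V\|_{\psi_2(P^{\otimes N})}=1$, and suppose that $A=\{|V|>r\}$ has probability $e^{-u}$ under $\PN$. The first claim and \eqref{eq:transport} give $r^2\le\QQ[|V|^2]\le C(1+u)$. Thus $\PN(|V|>r)\le e^{1-r^2/C}$, which is the second claim.
\end{proof}

For $A$ invariant under permutations, Lemma \ref{lem:rough}, superadditivity, \eqref{eq:transport} and \eqref{eq:basic} give
\begin{equation}\label{eq:Qrough}
\HH(Q|P)\le C\eps^2,\qquad\sup_{t,z}|D_t(z,Q_t)|\le C\eps,\qquad\sup_tQ[|Z_t|^2]\le C(1+\eps^2).
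\end{equation}

\begin{lemma}\label{lem:K}
The operator $\mathrm{Id}-\KK$ has a bounded inverse, and \eqref{eq:varcomp} holds. Let $\psi\in L^2(P)$ have integrand $\eta$ in {\rm(G3)}. Then $g=\KK^*\psi$ is given by
\begin{equation}\label{eq:g}
g=\int_0^Tg_t(Z_t)\,dt,\qquad g_t(z')=P\big[\eta_t^\top D_t(Z_t,z')\big].
\end{equation}
It satisfies $P[g]=0$ and $\|g\|_{\psi_2(P)}\le C\|\psi\|_2$.
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, we have $|\xi^f_t(z)|\le C\|P[f|\FF_t]\|_2$. Therefore
$$\|P[\KK f|\FF_t]\|_2^2\le C\int_0^t\|P[f|\FF_s]\|_2^2\,ds .$$
Iterating gives $\|\KK^n\|^2\le(CT)^n/n!$. So the Neumann series converges, and the first bound in \eqref{eq:varcomp} follows.

The bracket of $\KK f$ is at most $C\|f\|_2^2$, so $\KK$ is bounded from $L^2$ to $L^3$. By duality, $\|\KK^*f\|_2\le C\|f\|_{3/2}$. The second bound in \eqref{eq:varcomp} now follows from $(\mathrm{Id}-\KK^*)^{-1}-\mathrm{Id}=(\mathrm{Id}-\KK^*)^{-1}\KK^*$.

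For $g$ defined by \eqref{eq:g}, It\^o's isometry and Fubini's theorem give
$$P[\psi\,\KK f]=\int_0^TP[\eta_t^\top\xi^f_t(Z_t)]\,dt=P[gf].$$
The last two claims follow from $\mu_t[g_t]=0$ and $|g_t(z')|\le C\|\eta_t\|_2(1+|z'|)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:csiszar}}

Under $\QQ$, the force $\Delta^1_t$ fluctuates at the scale $\eps$. We show that its conditional expectation given the first particle is within $C\eps^2$ of $D_t(Z^1_t,Q_t)$.\\

\noindent{\it Step 1)} Let $N\ge2$ and let $\QQ^{(m)}$ be the law of $m$ particles under $\QQ$. By the chain rule and Lemma \ref{lem:rough},
$$\sum_{m=0}^{N-1}\HH\big(\QQ^{(m+1)}\big|\QQ^{(m)}\otimes Q\big)\le\sum_{m=0}^{N-1}\HH\big(\QQ^{(m+1)}\big|\QQ^{(m)}\otimes P\big)=\HH(\QQ|P^{\otimes N})\le C(1+u).$$
At least $N/2$ of these indices satisfy $m\ge N/3$. For one of them, the corresponding term of the left-hand sum is at most $C\eps^2$. Fix this $m$, and let $\QQ^\omega$ be the conditional law of $(Z^2,\dots,Z^{m+1})$ given $Z^1=\omega$. By exchangeability, the bound reads
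\begin{equation}\label{eq:mutual}
\int\HH\big(\QQ^\omega\big|\QQ^{(m)}\big)\,Q(d\omega)\le C\eps^2 .
\end{equation}

\noindent{\it Step 2)} Put $V_{t,z}=m^{-1}\sum_{j=2}^{m+1}D_t(z,Z^j_t)$. Its mean under $\QQ$ is $D_t(z,Q_t)$. By \eqref{eq:iid}, Lemma \ref{lem:rough} and \eqref{eq:condpsi}, we have $\|V_{t,z}\|_{\psi_2(\QQ)}\le C\eps$ for every $t$ and $z$.

For a fixed path $\omega$, apply \eqref{eq:transport} to the pair $\QQ^\omega,\QQ^{(m)}$ and to $V_{t,z}$ with $z=\omega_t$:
$$\big|\QQ^\omega[V_{t,\omega_t}]-D_t(\omega_t,Q_t)\big|^2\le C\eps^2\,\HH\big(\QQ^\omega\big|\QQ^{(m)}\big).$$
By exchangeability, $\QQ^\omega[V_{t,\omega_t}]=\QQ[D_t(Z^1_t,Z^j_t)|Z^1=\omega]$ for every $2\le j\le N$. Integrating in $\omega$ and using \eqref{eq:mutual}, we get
$$\big\|\QQ[D_t(Z^1_t,Z^j_t)|Z^1]-D_t(Z^1_t,Q_t)\big\|_{L^2(\QQ)}\le C\eps^2,\qquad2\le j\le N.$$
For $j=1$ the same norm is at most $C(1+\eps)$, by \eqref{eq:basic} and \eqref{eq:Qrough}. Note that $(1+\eps)/N\le2\eps^2$. Averaging over $j$, we find that $\mathsf e_t=\Delta^1_t-D_t(Z^1_t,Q_t)$ satisfies
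\begin{equation}\label{eq:key}
\big\|\QQ[\mathsf e_t|Z^1]\big\|_{L^2(\QQ)}\le C\eps^2 .
\end{equation}
This also holds for $N=1$, where only the term $j=1$ is present. By Jensen's inequality, it remains true if we condition on $Z^1_{[0,t]}$ instead of $Z^1$.\\

\noindent{\it Step 3)} By \eqref{eq:Wi}, under $\QQ$,
$$dX^1_t=b_1(t,Z^1_t,Q_t)\,dt+\sigma\big(d\beta^1_t+(\alpha^1_t+\mathsf e_t)\,dt\big).$$
Apply (G2) with $R=P^Q$, then Minkowski's and Jensen's inequalities:
$$\sqrt{J(Q)}\le\Big(\HH(Q_0|\mu_0)+\tfrac12\int_0^T\QQ[|\alpha^1_t|^2]dt\Big)^{1/2}+\Big(\tfrac12\int_0^T\big\|\QQ[\mathsf e_t|Z^1_{[0,t]}]\big\|_{L^2(\QQ)}^2dt\Big)^{1/2}.$$
The theorem follows from \eqref{eq:cost} and \eqref{eq:key}. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

We may assume $P[\Phi]=0$. We treat both cases together by setting $M'=0$ in (i) and $M=0$ in (ii). We prove that every law $Q$ as in Theorem \ref{thm:csiszar} satisfies
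\begin{equation}\label{eq:goal}
Q[\Phi]\le\vs\sqrt{\frac{2u}N}+\frac{Mu}{3N}+C\eps^2\Big((\vs+M')\log\big(e+\tfrac{M+M'}\vs\big)+M\eps\Big).
\end{equation}
This suffices. Indeed, let $A$ be the event that $\mu^N[\Phi]$ exceeds the right-hand side. If $\PN(A)>e^{-u}$, then $Q[\Phi]=\QQ[\mu^N[\Phi]]$ also exceeds it, a contradiction.

By \eqref{eq:Qrough}, we have $T\sup_{t,z}|D_t(z,Q_t)|^2\le\tau^2$ with $\tau=C\eps$. If $\tau>1/2$, then $\eps$ is bounded from below and \eqref{eq:goal} is immediate: $Q[\Phi]\le M$ in case (i), and $Q[\Phi]\le CM'(1+\eps^2)$ in case (ii), by \eqref{eq:DV} and \eqref{eq:Qrough}. From now on, $\tau\le1/2$.\\

\noindent{\it Step 1)} We linearise. By Girsanov's theorem, $P^Q=\Lambda_T\cdot P$, where
$$\Xi_t=\int_0^tD_s(Z_s,Q_s)^\top dW_s,\qquad\Lambda_t=\exp\big(\Xi_t-\tfrac12\langle\Xi\rangle_t\big).$$
Since $d\langle\Xi\rangle_t\le\tau^2dt/T$, we have $\|\Lambda_t\|_q\le e^{(q-1)\tau^2/2}$. The identity $\Lambda_T-1-\Xi_T=\int_0^T(\Lambda_t-1)d\Xi_t$ then gives
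$$\|\Lambda_T-1-\Xi_T\|_2^2\le\tau^2(e^{\tau^2}-1)\le2\tau^4 .$$
Let $\psi=(\mathrm{Id}-\KK^*)^{-1}\Phi$ and $g=\KK^*\psi$. Then $\Phi=\psi-g$, $P[\psi]=0$ and $\|\psi\|_2\le\vs$. By \eqref{eq:g}, Fubini's theorem and It\^o's isometry,
$$Q[g]=\int_0^TP\big[\eta_t^\top D_t(Z_t,Q_t)\big]dt=P[\psi\,\Xi_T].$$
So the first-order part of $P^Q[\psi]$ cancels against $Q[g]$:
\begin{equation}\label{eq:linear}
Q[\Phi]=(Q-P^Q)[\psi]+P\big[\psi(\Lambda_T-1-\Xi_T)\big]\le(Q-P^Q)[\psi]+\sqrt2\,\vs\tau^2 .
\end{equation}

\noindent{\it Step 2)} We check Bernstein's moment condition for $\psi$ under $P^Q$. By Lemma \ref{lem:K}, we can write $|\psi|\le M+V$, where $V\ge0$ and $\|V\|_q\le aq$ for all $q\ge1$, with $a=M'+C\vs\ge\vs$. Put
$$L=\log\big(e+(M+4a)/\vs\big)\ge1,\qquad\pi=\vs^{-2}\psi^2\cdot P .$$
The measure $\pi$ has mass at most one, so $\|\cdot\|_{L^r(\pi)}$ is nondecreasing in $r$. Its density has $L^2(P)$ norm $\|\psi\|_4^2/\vs^2\le e^{2L}$. By the Cauchy-Schwarz inequality,
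$$\|G\|_{L^r(\pi)}\le e^{2L/r}\|G\|_{2r},\qquad r\ge1 .$$
Apply this to $G=\Lambda_T$ with $r=\sqrt{2L}/\tau\ge2$, and to $G=V$ with $r=2qL$, where $q\ge3$. We obtain
$$\|\Lambda_T\|_{L^2(\pi)}\le e^{2\tau\sqrt{2L}},\qquad\|V\|_{L^{2(q-2)}(\pi)}\le6qLa .$$
Set $v=\vs^2e^{2\tau\sqrt{2L}}$ and $c=M/3+6eLa$. Then $P^Q[\psi^2]=\vs^2\pi[\Lambda_T]\le v$, and for integers $q\ge3$,
$$P^Q[|\psi|^q]\le\vs^2\pi\big[\Lambda_T(M+V)^{q-2}\big]\le v\,(M+6qLa)^{q-2}\le\frac{q!}2\,v\,c^{q-2}.$$
The last inequality uses $(q!/2)^{1/(q-2)}\ge\max(3,q/e)$. Since $J(Q)=\HH(Q|P^Q)$, we deduce from \eqref{eq:DV}, \eqref{eq:bernlemma} and \eqref{eq:opt} that
\begin{equation}\label{eq:entbern}
(Q-P^Q)[\psi]\le\sqrt{2vJ(Q)}+cJ(Q).
\end{equation}

\noindent{\it Step 3)} Let $w=\tau\sqrt{2L}\le\sqrt L$. We have $e^w\le1+w+w^2e^w$ and $w^2e^w\le2\tau^2Le^{\sqrt L}\le C\tau^2e^L$. Since $\vs e^L=e\vs+M+4a$, this gives
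$$\sqrt v\le\vs+C\vs\eps\sqrt L+C\eps^2(M+a).$$
As $\eps$ is bounded, Theorem \ref{thm:csiszar} gives
$$\sqrt{J(Q)}\le\sqrt{u/N}+C\eps^2\le C\eps,\qquad J(Q)\le u/N+C\eps^3 .$$
Inserting these bounds in \eqref{eq:linear} and \eqref{eq:entbern}, we get
$$Q[\Phi]\le\vs\sqrt{\frac{2u}N}+\frac{Mu}{3N}+C\eps^2(aL+M\eps).$$
Since $a\le C(\vs+M')$ and $L\le C\log(e+(M+M')/\vs)$, this is \eqref{eq:goal}. \qed

\subsection{Proof of Proposition \ref{prop:clt}}

Assume $P[\Phi]=0$ and write $\Phi=\psi-g$ as above, with $\psi=\psi_0(Z_0)+\int_0^T\eta_t^\top dW_t$. Put
$$G(\omega,\omega')=\int_0^T\eta_t(\omega)^\top D_t(\omega_t,\omega'_t)\,dt-g(\omega').$$
Since $dW^i_t=dB^i_t+\Delta^i_tdt$,
$$\sqrt N\mu^N[\Phi]=\frac1{\sqrt N}\sum_i\psi_0(Z^i_0)+\frac1{\sqrt N}\sum_i\int_0^T\eta_t(Z^i)^\top dB^i_t+\frac1{N^{3/2}}\sum_{i,j}G(Z^i,Z^j).$$
By \eqref{eq:basic} and \eqref{eq:g}, the kernel $G$ is in $L^2(P\otimes P)$, is centred in each variable, and is integrable on the diagonal. So the last term tends to zero in $L^1(P^{\otimes N})$. Under $P^{\otimes N}$, the bracket of the middle term converges in probability to $\int_0^T\|\eta_t\|_2^2dt$.

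By Lemma \ref{lem:rough} with $u=0$, the entropy $\HH(\PN|P^{\otimes N})$ is bounded. Hence both convergences also hold in $\PN$-probability. Under $\PN$ the middle term is a continuous local martingale, so it converges to a Gaussian variable independent of the initial data. The first term obeys the classical central limit theorem. The two variances add up to $\|\psi\|_2^2=\vs(\Phi)^2$. \qed

\subsection{Proof of Theorem \ref{thm:uniform}}

In this section, constants do not depend on $T$. Let $P_{s,t}$ be the transition kernels of \eqref{eq:frozen} with $Q=P$. Define
\begin{equation}\label{eq:lambda0}
\begin{gathered}
\vartheta=\frac{2\ell_1}{\bar b},\qquad\ell_3=\ell_1+\vartheta\bar c+\frac{\bar b}2,\qquad\ell_4=\max_{r\ge0}(\ell_3r-\ell_2r^3),\qquad\varphi_*=e^{-\ell_4^2/(\sigma^2\bar b)},\\
\kappa=\frac{\bar b\varphi_*}4,\qquad c_0=\frac{\max(1,1/\vartheta)}{\varphi_*},\qquad\lambda_0=\frac\kappa{4c_0}.
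\end{gathered}
\end{equation}
We first collect the stability properties of the model.

\begin{lemma}\label{lem:stab}
Work under Assumptions \ref{ass:init} and \ref{ass:long}. There are $C,c>0$ such that, for all $N$ and $0\le s\le t$:
\begin{enumerate}
\item[(a)] $\|Z_t\|_{\psi_2(P)}\le C$.
\item[(b)] The variables $\Gamma_t=\sup_z(1+|z|)^{-1/8}|D_t(z,\mu^N_t)|$ and $(\mu^N_t-\mu_t)[|\cdot|]$ have $\psi_2(\PN)$ norm at most $CN^{-1/2}$.
\item[(c)] $\|\pi P_{s,t}-\mu_t\|_{\mathrm{TV}}\le Ce^{-c(t-s)}(1+\pi[|\cdot|])$ for every probability $\pi$ on $\R^{2d}$.
\item[(d)] $\|P_{s,t}f-\mu_t[f]\|_{L^{7/5}(\mu_s)}\le Ce^{-c(t-s)}\|f\|_{L^{3/2}(\mu_t)}$ for every $f\in L^{3/2}(\mu_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\it Step 1)} Take $z'=0$ in Assumption \ref{ass:long}. By Young's inequality, the terms $-\ell_2|x|^4$ and $-\bar b|y|^2$ absorb the others, so the drift $b$ of $Z$ under $P$ satisfies
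$$z^\top b\le C-\tfrac{\bar b}2|z|^2+\tfrac{\bar b}4\mu_t[|\cdot|^2].$$
It\^o's formula first gives $\sup_t\mu_t[|\cdot|^2]<\infty$. For small $\theta>0$, the generator then maps $e^{\theta|z|^2}$ to a function bounded by $C-e^{\theta|z|^2}$. This proves (a). Consequently \eqref{eq:basic} and \eqref{eq:iid} hold uniformly in time.\\

\noindent{\it Step 2)} We build a coupling as in \cite{EGZ,DEGZ,CLB}. Define a concave $C^2$ function by
$$\varphi(0)=0,\qquad\varphi'(r)=\exp\Big(-\frac1{2\sigma^2}\int_0^r\big(\ell_4-\tfrac{\bar b}4s\big)_+ds\Big).$$
Then $\varphi_*\le\varphi'\le1$ and
\begin{equation}\label{eq:concave}
2\sigma^2\varphi''(r)+\big(\ell_4-\tfrac{\bar b}2r\big)\varphi'(r)\le-\tfrac{\bar b}4r\varphi'(r)\le-\kappa\varphi(r).
\end{equation}
Fix $\delta>0$. Choose $\chi:[0,\infty)\to[0,1]$, equal to $0$ on $[0,\delta/2]$ and to $1$ on $[\delta,\infty)$, with $\chi$ and $\sqrt{1-\chi^2}$ Lipschitz.

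Consider two processes $Z,\bar Z$ whose second components follow $b_2$. Suppose that the drifts of their first components differ by $F(Z_t)-F(\bar Z_t)+w_t$. Let $n_t$ be the unit vector in the direction of $X_t-\bar X_t$, with $n_t=0$ if $X_t=\bar X_t$, and let $\chi_t=\chi(|X_t-\bar X_t|)$. Given independent Brownian motions $B',B''$, drive the two processes by the Brownian increments
$$\chi_t\,dB'_t+\sqrt{1-\chi_t^2}\,dB''_t\qquad\text{and}\qquad\chi_t(\mathrm{Id}-2n_tn_t^\top)\,dB'_t+\sqrt{1-\chi_t^2}\,dB''_t .$$
In both uses below, the coupled equations have locally Lipschitz coefficients.

The noise in $X-\bar X$ is radial and vanishes near the origin. Applying It\^o's formula to $(\iota+|X-\bar X|^2)^{1/2}$ and letting $\iota\to0$ therefore gives $d|X_t-\bar X_t|=n_t^\top d(X_t-\bar X_t)$. Let
$$r_t=|X_t-\bar X_t|+\vartheta|Y_t-\bar Y_t|,\qquad\text{so that}\qquad|Z_t-\bar Z_t|\le c_0\varphi(r_t).$$
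The martingale part of $dr_t$ is $2\sigma\chi_tn_t^\top dB'_t$. By Assumption \ref{ass:long}, its drift is at most
$$\ell_3|X_t-\bar X_t|-\ell_2|X_t-\bar X_t|^3-\tfrac{\bar b}2r_t+|w_t| .$$
Use \eqref{eq:concave} when $|X_t-\bar X_t|\ge\delta$, and $\varphi''\le0$ otherwise. We obtain
\begin{equation}\label{eq:contract}
d\varphi(r_t)\le\big(-\kappa\varphi(r_t)+\ell_3\delta+|w_t|\big)dt+2\sigma\chi_t\varphi'(r_t)n_t^\top dB'_t .
\end{equation}

\noindent{\it Step 3)} We prove (b). Couple each particle $Z^i$ in this way with a solution $\bar Z^i$ of \eqref{eq:frozen} with $Q=P$ and $\bar Z^i_0=Z^i_0$. Use independent noises for different $i$, and take $\delta=N^{-1/2}$. By L\'evy's characterisation, $(Z^i)_i$ has law $\PN$ and $(\bar Z^i)_i$ has law $P^{\otimes N}$.

Let $\bar\mu^N_t$ and $\bar\Delta^i_t$ be the analogues of $\mu^N_t$ and $\Delta^i_t$ for $(\bar Z^i)_i$, and let $R_t=N^{-1}\sum_i\varphi(r^i_t)$. Since $\lambda\le\lambda_0$,
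$$\frac1N\sum_i|w^i_t|\le2\lambda c_0R_t+\frac\sigma N\sum_i|\bar\Delta^i_t|\le\frac\kappa2R_t+\frac\sigma N\sum_i|\bar\Delta^i_t| .$$
Averaging \eqref{eq:contract} over $i$ gives
$$R_t\le\int_0^te^{-\kappa(t-s)/2}\Big(\ell_3\delta+\frac\sigma N\sum_i|\bar\Delta^i_s|\Big)ds+\int_0^te^{-\kappa(t-s)/2}\,d\mathsf M_s,$$
where $\mathsf M$ is a martingale with $d\langle\mathsf M\rangle_s\le4\sigma^2N^{-1}ds$. By \eqref{eq:iid}, it follows that $\|R_t\|_{\psi_2}\le CN^{-1/2}$.

The $1$-Wasserstein distance satisfies $\mathcal W_1(\mu^N_t,\bar\mu^N_t)\le c_0R_t$, and $D_t(z,\cdot)$ is $\lambda/\sigma$-Lipschitz. It therefore suffices to prove (b) with $\bar\mu^N_t$ in place of $\mu^N_t$. For the second variable this follows from (a).

For the first, $D_t(z,\bar\mu^N_t)-D_t(z',\bar\mu^N_t)$ is an average of independent centred variables bounded by $2\lambda|z-z'|/\sigma$. Its $\psi_2$ norm is thus at most $C|z-z'|N^{-1/2}$. By Dudley's inequality \cite[Theorem 8.1.6]{Ve} and \eqref{eq:iid}, the supremum of $|D_t(\cdot,\bar\mu^N_t)|$ over any unit cube has $\psi_2$ norm at most $CN^{-1/2}$. For $q\ge16d+8$, the weights $(1+|z|)^{-q/8}$ are summable over a tiling of $\R^{2d}$ by unit cubes. So the weighted supremum has $L^q$ norm at most $C\sqrt{q/N}$, which proves (b).\\

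\noindent{\it Step 4)} We prove (c), assuming as we may that $t-s\ge1$. Couple two solutions of \eqref{eq:frozen} with $Q=P$, started at time $s$ from $\pi$ and from $\mu_s$. Here $|w|\le\frac\kappa4\varphi(r)$. Taking expectations in \eqref{eq:contract} and letting $\delta\to0$ gives
\begin{equation}\label{eq:W1}
\mathcal W_1(\pi P_{s,t-1},\mu_{t-1})\le Ce^{-\kappa(t-s)/2}\big(1+\pi[|\cdot|]\big).
\end{equation}
On $[t-1,t]$ we use a coupling by change of drift, as in \cite{GW}. Let $|z-z'|\le1$. Choose a cubic polynomial $\zeta^y$ and set $\zeta^x=(\dot\zeta^y+\bar b\zeta^y)/\bar c$, in such a way that $\zeta=(\zeta^x,\zeta^y)$ equals $z-z'$ at time $t-1$ and $0$ at time $t$.

If $Z'$ is the solution started from $z'$, then $Z'+\zeta$ starts from $z$ and ends at $Z'_t$. It solves the same equations, with an additional drift in the first component bounded by $C|z-z'|(1+|Z'_r|)^p$ for some $p$. By (G2) and Pinsker's inequality,
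$$\|P_{t-1,t}(z,\cdot)-P_{t-1,t}(z',\cdot)\|_{\mathrm{TV}}\le\min\big(1,|z-z'|\Theta(z')\big),$$
where
$$\Theta(z')^2=C\int_{t-1}^tP_{t-1,r}\big[(1+|\cdot|)^{2p}\big](z')\,dr\ge1 .$$
The same bound is trivial for $|z-z'|>1$, and $\mu_{t-1}[\Theta]\le C$ by (a). Now use $\min(1,r)\le\sqrt r$, integrate against an optimal coupling in \eqref{eq:W1}, and apply the Cauchy-Schwarz inequality. This gives (c) with $c=\kappa/4$.

Finally, the operator $f\mapsto P_{s,t}f-\mu_t[f]$ has norm at most $2$ from $L^1(\mu_t)$ to $L^1(\mu_s)$. By (a) and (c), it has norm at most $Ce^{-c(t-s)}$ from $L^\infty(\mu_t)$ to $L^7(\mu_s)$. The Riesz-Thorin theorem with parameter $1/3$ gives (d), after dividing $c$ by $3$.
\end{proof}

We turn to the theorem. If $\eps>1$ and $C\ge3$, the event in \eqref{eq:uniform} is empty, so we assume $\eps\le1$. Let $A$ be any event invariant under permutations with $\PN(A)\ge e^{-u}$, and let $\QQ$ and $Q$ be as before. Lemma \ref{lem:stab}-(a),(b), \eqref{eq:condpsi} and H\"older's inequality give, for every time $r$,
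\begin{equation}\label{eq:force}
Q[|Z_r|]\le C,\qquad\|\Delta^1_r\|_{L^4(\QQ)}\le\|\Gamma_r\|_{L^8(\QQ)}\,Q[1+|Z_r|]^{1/8}\le C\eps .
\end{equation}
We show in Steps 1) to 3) that, for every $t$ and every Borel function $f$ with $|f|\le3$,
\begin{equation}\label{eq:claim}
Q_t[f]\le\log\mu_t[e^f]+\frac uN+C\eps^{7/3}+C\eps\|f\|_{L^{3/2}(\mu_t)} .
\end{equation}
The argument takes place on a window of logarithmic length. Let $n=\lceil4c^{-1}\log(e/\eps)\rceil$, so that $e^{-cn}\le\eps^4$, and put $s=(t-n)_+$ and $s_0=(t-2n)_+$.\\

\noindent{\it Step 1)} The $P$-martingale $S_r=P_{r,t}e^f(Z_r)$, $r\le t$, takes values in $[e^{-3},e^3]$. By (G3), $dS_r=\eta_r^\top dW_r$ for some $\eta$. Evaluate these processes along the first particle. By \eqref{eq:Wi}, under $\QQ$,
$$d\log S_r=\frac{\eta_r^\top d\beta^1_r}{S_r}+\Big(\frac{\eta_r^\top\alpha^1_r}{S_r}-\frac{|\eta_r|^2}{2S_r^2}+\frac{\eta_r^\top\Delta^1_r}{S_r}\Big)dr .$$
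The first two drift terms add up to at most $\frac12|\alpha^1_r|^2$. Since $\log S$ is bounded, localisation gives
$$Q_t[f]\le Q[\log S_s]+\tfrac12\int_s^t\QQ[|\alpha^1_r|^2]dr+e^3\int_s^t\QQ\big[|\eta_r||\Delta^1_r|\big]dr .$$
If $s=0$, then $Q[\log S_0]\le\log\mu_t[e^f]+\HH(Q_0|\mu_0)$ by \eqref{eq:DV}. If $s>0$, then $Q[\log S_s]\le\log\mu_t[e^f]+C\eps^4$ by Lemma \ref{lem:stab}-(c) and \eqref{eq:force}.

For integers $0\le k<t-s$, let
$$I_k=[t-k-1,t-k]\cap[s,t],\qquad U_k=\Big(\int_{I_k}|\eta_r|^2dr\Big)^{1/2}.$$
In both cases, \eqref{eq:cost}, \eqref{eq:force} and H\"older's inequality yield
\begin{equation}\label{eq:step1}
Q_t[f]\le\log\mu_t[e^f]+\frac uN+C\eps^4+C\eps\sum_k\|U_k\|_{L^{4/3}(Q)} .
\end{equation}

\noindent{\it Step 2)} We replace $Q$ by $P$ in the last sum. Let $P'=P$ if $s_0=0$, and $P'=\frac{dQ_{s_0}}{d\mu_{s_0}}(Z_{s_0})\cdot P$ otherwise. By (G2), \eqref{eq:cost} and \eqref{eq:force}, the entropy of $Q$ relative to $P'$ on $[s_0,t]$ is at most $Cn\eps^2$. By Lemma \ref{lem:stab}-(c), \eqref{eq:force} and the Markov property, the total variation distance between $P'$ and $P$ on $[s,t]$ is at most $C\eps^4$.

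The variable $U_k^2$ is the quadratic variation of $r\mapsto P_{r,t}e^f(Z_r)$ on $I_k$. It is therefore a function of the path on $[s,t]$, almost surely for $P$, $P'$ and $Q$. Under both $P$ and $P'$, the process $S$ is a martingale on $[s_0,t]$ bounded by $e^3$. So the conditional expectations of the increments of its bracket are at most $e^6$. By the energy inequality for increasing processes, the moments of $U_k^2$ of integer order $q$ are at most $q!\,e^{6q}$.

Hence, with $G=U_k^{4/3}$, each moment of $e^G$ under $P$ and $P'$ is bounded by a numerical constant. Apply \eqref{eq:DV}, then the Cauchy-Schwarz inequality with respect to $|P'-P|$, and then $e^G-1\le Ge^G$ with H\"older's inequality:
$$Q[G]\le Cn\eps^2+P'[e^G-1]\le Cn\eps^2+P[e^G-1]\le Cn\eps^2+C\|G\|_{21/20}.$$
In other words,
\begin{equation}\label{eq:step2}
\|U_k\|_{L^{4/3}(Q)}\le C(n\eps^2)^{3/4}+C\|U_k\|_{7/5}.
\end{equation}

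\noindent{\it Step 3)} By the Burkholder-Davis-Gundy and Doob inequalities, and Lemma \ref{lem:stab}-(d) applied to $e^f-1$,
$$\|U_k\|_{7/5}\le C\big\|S_{t-k}-\mu_t[e^f]\big\|_{7/5}\le Ce^{-ck}\|f\|_{L^{3/2}(\mu_t)}.$$
There are at most $n$ indices $k$, and $n^{7/4}\eps^{3/2}\le C\eps^{4/3}$. Summing \eqref{eq:step2} over $k$ and inserting the result in \eqref{eq:step1} proves \eqref{eq:claim}.\\

\noindent{\it Step 4)} Apply \eqref{eq:claim} to $f=\theta(\phi(t,\cdot)-\mu_t[\phi(t,\cdot)])$ with $0<\theta<3/M$, and divide by $\theta$. By \eqref{eq:bernlemma} and \eqref{eq:opt},
$$(Q_t-\mu_t)[\phi(t,\cdot)]\le\sqrt{2j\Var_{\mu_t}(\phi(t,\cdot))}+\tfrac13Mj+C\eps\|\phi(t,\cdot)\|_{L^{3/2}(\mu_t)}.$$
Integrate against $\rho$ and use Jensen's inequality. We find that $\QQ[\mathcal E^N(\phi)]$ does not exceed the threshold in \eqref{eq:uniform}. If the event in \eqref{eq:uniform} had probability greater than $e^{-u}$, taking it as $A$ would give a contradiction. This proves \eqref{eq:uniform}.

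For $\eps\le1$ the threshold is at most $C(|\phi|_{L^2(\nu)}\eps+|\phi|_\infty\eps^2)$. Solving for $u$ as in \eqref{eq:gammaform} gives \eqref{eq:FH} with $c_1=e$. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}

Here constants may also depend on $K$, $C_\mu$ and $\varpi$. Let $\zeta_h=\widehat\mu_h-K_h*\mu_{t_0}(z_0)$ and $\mathsf R=\sum_{h\in\mathcal G^N}\{4\zeta_h^2-\mathsf V_h\}_+$.\\

\noindent{\it Step 1)} This step follows \cite{DH,FH}. For $h'\le h$ we have $(\widehat\mu_h-\widehat\mu_{h'})^2\le8\mathcal B_h^2+4\zeta_h^2+4\zeta_{h'}^2$, so $\mathsf A_h\le8\mathcal B_h^2+2\mathsf R$. By the choice of $\widehat h$,
$$(\widehat\mu_{\widehat h}-\widehat\mu_h)^2\le\mathsf A_{\max(h,\widehat h)}+\mathsf V_h+\mathsf V_{\widehat h}\le2(\mathsf A_h+\mathsf V_h).$$
Consequently, for every $h\in\mathcal G^N$,
$$(\widehat\mu_{\mathrm{GL}}-\mu_{t_0}(z_0))^2\le4(\mathsf A_h+\mathsf V_h)+4\mathcal B_h^2+4\zeta_h^2\le36\,\mathcal B_h^2+5\,\mathsf V_h+9\,\mathsf R .$$

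\noindent{\it Step 2)} Under $\mu_{t_0}$, the functions $\pm K_h(z_0-\cdot)$ have variance at most $v_h=C_\mu|K|_{L^2}^2h^{-2d}$. Their $L^{3/2}$ norm is at most $Ch^{-2d/3}$ and their supremum norm is at most $Ch^{-2d}$.

Choose $\theta$ with $2<\theta<\varpi/(8C_\mu)$, and let $u=\theta\log N$. By \eqref{eq:varcomp}, Theorem \ref{thm:sharp}-(i) applies with $\vs=\sqrt{v_h}(1+Ch^{d/3})$. Since $h\le1/\log N$ and $Nh^{2d}\ge\log^2N$, its threshold is at most $(1+o(1))\sqrt{2v_hu/N}$, uniformly over the grid. Under Assumption \ref{ass:long}, the threshold of Theorem \ref{thm:uniform} obeys the same bound, uniformly in $t_0$ and $T$.

For $N\ge N_0$ this bound is less than $\frac12\sqrt{\mathsf V_h}$, so $\PN(4\zeta_h^2>\mathsf V_h)\le2N^{-\theta}$. By \eqref{eq:FH}, which we have recovered in both settings, each moment of $\zeta_h$ is bounded uniformly over the grid. H\"older's inequality then gives $\E_{\PN}[\{4\zeta_h^2-\mathsf V_h\}_+]\le CN^{-2}$. Hence $\E_{\PN}[\mathsf R]\le C/N$, and Step 1) completes the proof. \qed

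\end{document}
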